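# The price of para-Hermitian structure in rational approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a continuous Hermitian $m\times m$ matrix function on the unit circle, or on a closed arc of it, is approximated uniformly within $\varepsilon$ by a rational matrix of McMillan degree $n$. How accurate can a para-Hermitian approximant of degree $n+k$ be? For $0\le k<n$, we prove that the error $C\sqrt{n/(k+1)}\,\varepsilon$ can always be achieved, with $C$ an absolute constant. This order is optimal on arcs for every $m\ge2$, and on the whole circle when $m\ge n/(k+1)\ge2$. On the circle, for $k=0$ and any fixed $m\geq 2$, the loss is still unbounded as $n\to\infty$. In contrast, a theorem of Levin limits the loss to a factor $2$ for scalar functions on an arc. On the circle, our results bound the accuracy attainable with $*$-palindromic linearizations of a given size.

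## 1. Introduction

A square rational matrix $R(z)$ is para-Hermitian if its values on the unit circle $S^1$ are Hermitian wherever they are defined. Dopico, Noferini, Quintana and Van Dooren [5] proved that this holds exactly when $(1+z)R(z)$ has a strongly minimal $*$-palindromic linearization. If $R$ has no poles on $S^1$, they build the linearization from the stable part of $R$ and its mirror image. Its state dimension is then the McMillan degree $\deg R$.

However, a rational matrix $G$ obtained by fitting or model reduction is often only approximately para-Hermitian, and it must be repaired before [5] applies. Two repairs suggest themselves. Taking the Hermitian part of $G$ loses no accuracy, but may double the degree. Mirroring the stable or the anti-stable part of $G$, whichever has smaller degree, does not increase the degree, but may multiply the error by a factor of order $\deg G$ (Remark 5.5). In this paper we ask what the best possible repair is.

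**Definition 1.1.** Let $E$ be $S^1$ or a closed proper arc of positive length. For a continuous function $f:E\to\mathbb C^{m\times m}$ with Hermitian values, let
$$d_n(f):=\inf_G\ \max_{z\in E}\|f(z)-G(z)\|,$$
where $\|\cdot\|$ is the spectral norm and $G$ ranges over the rational matrices of degree at most $n$ without poles on $E$. Let $d_n^H(f)$ be the same infimum over para-Hermitian $G$. For integers $0\le k<n$, the *price of structure* $\kappa_E(m,n,k)$ is the least constant such that, for all such $f$,
$$d^H_{n+k}(f)\le\kappa_E(m,n,k)\,d_n(f).$$

We exclude $k\ge n$ because taking Hermitian parts gives $d^H_{2n}(f)\le d_n(f)$. Table 1 summarizes our results.

| Domain | Assumptions | Lower bound | Upper bound |
|---|---|---|---|
| Arc | $m\ge2$ | $\frac12\sqrt{\lfloor n/(k+1)\rfloor}$ | $C\sqrt{n/(k+1)}$ |
| $S^1$ | $m\ge1$ | $\sqrt{\lfloor\frac12\min\{m,\,n/(k+1)\}\rfloor}$ | $C\sqrt{n/(k+1)}$ |
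| $S^1$ | $m\ge2$, $k=0$, $n$ large | $c\sqrt{\log n/\log\log n}$ | $C\sqrt n$ |

*Table 1. Bounds for $\kappa_E(m,n,k)$. The constants $c,C>0$ are absolute.*

For $m=1$ and $E$ an arc, Definition 1.1 is the classical comparison of real and complex rational Chebyshev approximation [10, 11]. Levin [7] proved that $\kappa_E(1,n,0)=2$ in that case. Table 1 shows that no bound independent of $n$ holds even for $2\times2$ matrices. Minimax approximation of matrix functions has recently been studied for approximants with a common scalar denominator [12], but we know of no earlier study of $\kappa_E$ for $m>1$. For $k=0$, the bound that follows directly from Glover's theory [6] is $O(n)$.

Section 2 fixes the notation and relates Definition 1.1 to linearizations. Section 3 proves the lower bounds. Section 4 proves an auxiliary approximation inequality with a constant independent of $m$. Section 5 combines it with a decomposition of the stable part to obtain the upper bound. Section 6 states what remains open.

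## 2. Preliminaries

As in [5], we set $R^*(t):=R(\bar t)^*$ and use the variables $z$, $x$ and $s$ for the unit circle, the real axis and the imaginary axis. Both axes include $\infty$. We write $\|\cdot\|_1$ for the trace norm, $\|\cdot\|_\infty$ for the supremum of the spectral norm on the relevant axis, and $\preceq$ for the semidefinite order.

The substitutions $z=(i-x)/(i+x)$ and $s=ix$ preserve degrees and uniform errors. They turn para-Hermitian matrices into Hermitian ones, $R^*(x)=R(x)$, and then into $*$-even ones, $R^\sim=R$, where $R^\sim(s):=R^*(-s)$. After a further real Möbius transformation, any arc becomes $0\le x\le\infty$.

In the variable $s$, a rational matrix is *stable* if it is strictly proper and all its poles lie in the open left half-plane. Let $H^2_+$ and $H^2_-$ be the vector Hardy spaces of the right and left half-planes, with orthogonal projections $\mathcal P_\pm$. If $\Phi$ is rational and bounded on the imaginary axis, its Hankel operator is
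$$\Gamma_\Phi:H^2_-\to H^2_+,\qquad g\mapsto \mathcal P_+(\Phi g).$$
Its singular values are $\sigma_1(\Phi)\ge\sigma_2(\Phi)\ge\cdots$. We use the following standard facts [6, 9].

* $\Gamma_\Phi$ depends only on the stable part of $\Phi$, its rank is the degree of that part, and $\|\Gamma_\Phi\|\le\|\Phi\|_\infty$.
* A stable $F$ has a minimal *balanced* realization $F(s)=C(sI-A)^{-1}B$. This means that
$$A\Sigma+\Sigma A^*+BB^*=0,\qquad A^*\Sigma+\Sigma A+C^*C=0, \tag{2.1}$$
where $\Sigma$ is the diagonal matrix of the nonzero $\sigma_j(F)$. The realization is unique up to unitary similarities commuting with $\Sigma$.

A $*$-palindromic linear system matrix is a pencil $zM+M^*$ with a regular leading principal block. The size of this block is the *state dimension*, and its Schur complement is the *transfer function*. We refer to [5] for strong minimality.

**Proposition 2.1.** *Let $R(z)$ be a square rational matrix without poles on $S^1$. Then $R$ is para-Hermitian of degree at most $N$ if and only if $(1+z)R(z)$ is the transfer function of a $*$-palindromic linear system matrix of state dimension at most $N$. This system matrix can be chosen strongly minimal.*

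*Proof.* Necessity and the last claim follow from [5, Theorem 5.2]. Conversely, $R$ is para-Hermitian by [5, Theorem 3.1(a)]. Counting multiplicities, its poles in the open unit disk are among the eigenvalues of the leading block. By symmetry, at most $N/2$ of these eigenvalues lie in the open disk, and so $\deg R\le N$. ∎

## 3. The structure cannot be restored at a bounded cost

In this section we use the variable $x$. Bordering $f$ with zeros shows that $\kappa_E$ is nondecreasing in $m$.

Let $R$ be a Hermitian rational matrix without poles on $[0,\infty]$. Its Loewner kernel is $L_R(x,y):=(R(x)-R(y))/(x-y)$, with $L_R(x,x):=R'(x)$. Let $\operatorname{pos}(R)$ be the largest size of a positive definite matrix of the form
$$\big[\,w_a^*L_R(x_a,x_b)w_b\,\big]_{a,b},\qquad x_a>0,\quad w_a\in\mathbb C^m, \tag{3.1}$$
where the points may repeat. The first lemma is a form of the classical relation between Loewner matrices and degree.

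**Lemma 3.1.** *We have $\operatorname{pos}(R)+\operatorname{pos}(-R)\le\deg R$. If $R$ has no poles on the real axis, then also $2\operatorname{pos}(R)\le\deg R$.*

*Proof.* A minimal realization $R=D+C(xI-A)^{-1}B$ gives $L_R(x,y)=-C(xI-A)^{-1}(yI-A)^{-1}B$. Hence (3.1) has rank at most $\deg R$. Joining optimal data for $R$ and $-R$ gives such a matrix with $\operatorname{pos}(R)$ positive and $\operatorname{pos}(-R)$ negative eigenvalues. This proves the first claim.

For the second, write $R=R(\infty)+F+F^*$, where $F$ collects the poles in the upper half-plane. Then (3.1) equals $X+X^*$ with $\operatorname{rank}X\le\deg F=\frac12\deg R$. It can be positive definite only if $\ker X=\{0\}$. ∎

The next lemma bounds $\operatorname{pos}(R)$ from below when $R$ stays close to a staircase.

**Lemma 3.2.** *Let $g_1,\dots,g_N$ be Hermitian matrix functions on $(0,\infty)$ such that $g_j$ has limit $0$ at $0$ and limit $W_j\succeq0$ at $\infty$. Set $f_q(x):=\sum_jg_j(x/q^j)$. Split $\{1,\dots,N\}$ into consecutive blocks $J_1,\dots,J_l$, and set $V_i:=\sum_{j\in J_i}W_j$. Let $\rho>0$, and let $P$ be the total number of eigenvalues of $V_1,\dots,V_l$ that exceed $2\rho$.*

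*Then, for all large $q$, every Hermitian rational $R$ without poles on $[0,\infty]$ and with $\|f_q-R\|\le\rho$ on $(0,\infty)$ satisfies $\operatorname{pos}(R)\ge P$.*

*Proof.* Choose $\rho'>\rho$ so that these $P$ eigenvalues exceed $\rho+\rho'$. Put $j_0:=0$, $j_i:=\max J_i$, $\mu_i:=q^{j_i+1/2}$, and
$$T(x):=\rho'I+\sum_iV_i\frac{x}{x+\mu_i}.$$
Since $L_T(x,y)=\sum_i\mu_iV_i/((x+\mu_i)(y+\mu_i))$, all the matrices (3.1) formed with $T$ are positive semidefinite.

The intervals $[\alpha_i,\beta_i]:=[q^{j_{i-1}+3/4},q^{j_i+1/4}]$ are disjoint. As $q\to\infty$,
$$(f_q-T)(\alpha_i)\to-\rho'I,\qquad (f_q-T)(\beta_i)\to V_i-\rho'I.$$
So, for $q$ beyond a bound independent of $R$, the matrix $R-T$ is negative definite at each $\alpha_i$, and has at least $P$ positive eigenvalues in total at the points $\beta_i$.

By Rellich's theorem, $R-T$ has analytic eigenvalues and analytic orthonormal eigenvectors on each interval. Take a small $\eta>0$ that is not a critical value of any of these eigenvalue functions. At least $P$ of them cross the level $\eta$ with positive derivative. For $P$ such branches, choose one such crossing $x_a$ and the corresponding eigenvector $w_a$.

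For these data, the matrix (3.1) formed with $R-T$ is diagonal with positive diagonal. Indeed, its entries with $x_a\ne x_b$ vanish because both vectors belong to the eigenvalue $\eta$. If $x_a=x_b$, differentiating the eigenvalue equation shows that the entry is $w_a^*w_b$ times the derivative of the branch $b$. Adding the matrix formed with $T$ completes the proof. ∎

### 3.1. Arcs

**Theorem 3.3.** *If $E$ is an arc, $m\ge2$ and $0\le k<n$, then $\kappa_E(m,n,k)\ge\frac12\sqrt{\lfloor n/(k+1)\rfloor}$.*

*Proof.* We may take $m=2$ and work on $[0,\infty]$. Set $p:=\lfloor n/(k+1)\rfloor$, $K:=\sqrt p$ and, for $q>1$,
$$G(x):=\sum_{j=1}^n\begin{bmatrix}K&-(-1)^j\\(-1)^j&-1/K\end{bmatrix}\frac{x}{x+q^j},\qquad 
f(x):=\sum_{j=1}^n\begin{bmatrix}K&0\\0&-1/K\end{bmatrix}\frac{x}{x+q^j}.$$
Each coefficient of $G$ has rank one, so $\deg G\le n$. Moreover, $\|f-G\|=|\sum_j(-1)^jx/(x+q^j)|\le1$, because the terms alternate in sign and decrease in modulus. Thus $d_n(f)\le1$.

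Let $0<\rho<K/2$, let $q$ be large, and let $R$ be Hermitian and within $\rho$ of $f$. Lemma 3.2, applied to $R_{11}$ with blocks of length one, gives $\operatorname{pos}(R)\ge n$. Applied to $-R_{22}$ with $k+1$ blocks of length at least $p$, it gives $\operatorname{pos}(-R)\ge k+1$, since $p/K=K>2\rho$. By Lemma 3.1, $\deg R>n+k$. Hence $d^H_{n+k}(f)\ge\rho$, and we let $\rho\to K/2$. ∎

### 3.2. The unit circle

On the whole circle we use a different building block. Given orthonormal vectors $e,y$ and $K>0$, put $u_\pm:=K^{1/2}e\pm K^{-1/2}y$ and
$$\Psi(x):=\frac{u_+u_+^*}{1+ix}+\frac{u_-u_-^*}{1-ix},\qquad W:=2Kee^*+\frac2Kyy^*. \tag{3.2}$$
Then $\deg\Psi=2$. For real $x$, the Hermitian part of $\Psi(x)$ is $W/(1+x^2)$, and its skew-Hermitian part has norm $2|x|/(1+x^2)$.

**Theorem 3.4.** *Let $0\le k<n$ and $p:=\lfloor\frac12\min\{m,n/(k+1)\}\rfloor$. Then $\kappa_{S^1}(m,n,k)\ge\sqrt p$.*

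*Proof.* Assume $p\ge1$ and set $N:=\lfloor n/2\rfloor$. Split $\{1,\dots,N\}$ into $l:=\lfloor N/p\rfloor\ge k+1$ consecutive blocks $J_i$ of lengths $p_i\in[p,2p-1]$. Note that $p_i<m$.

Let $e_0,\dots,e_{m-1}$ be an orthonormal basis. If $j$ is the $a$th element of $J_i$, define $\Psi_j$ and $W_j$ by (3.2) with $e=e_a$, $y=e_0$ and $K=\sqrt{p_i}$. Let
$$G(x):=\sum_{j=1}^N\big(W_j-\Psi_j(x/q^j)\big),$$
and let $f$ be its Hermitian part. Then $\deg G\le n$ and, as $q\to\infty$,
$$d_n(f)\le\sup_x\sum_j\frac{2q^j|x|}{x^2+q^{2j}}=1+o(1).$$

The function $f$ has the form required in Lemma 3.2, and $V_i$ is $2\sqrt{p_i}$ times an orthogonal projector of rank $p_i+1$. Let $0<\rho<\sqrt p$ and let $q$ be large. Any Hermitian $R$ within $\rho$ of $f$ on the real axis then has $\operatorname{pos}(R)\ge N+l$. By Lemma 3.1, $\deg R\ge2N+2l>n+k$. Thus $d^H_{n+k}(f)\ge\rho$, and we let $q\to\infty$ and then $\rho\to\sqrt p$. ∎

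This bound needs large matrices. To treat $m=2$, we place the blocks (3.2) on a tree, so that the error grows along some branch whatever the approximant does. Trees are used in a similar way for lower bounds in vector balancing [1].

**Theorem 3.5.** *There is an absolute constant $c>0$ such that $\kappa_{S^1}(m,n,0)\ge c\sqrt{\log n/\log\log n}$ for all $m\ge2$ and all sufficiently large $n$.*

*Proof.* Take $m=2$ and fix an integer $K\ge2$. The orthogonal projectors of rank one form a two-dimensional sphere. Hence there are unit vectors $y_1,\dots,y_B$, with $2\le B=O(K^4)$, such that each of these projectors is within $K^{-2}$ of some $y_jy_j^*$. Define $\Psi_j$ and $W_j$ by (3.2) with $y=y_j$.

We show that $\kappa_{S^1}(2,n,0)\ge K/2$ whenever $N:=\lfloor n/2\rfloor\ge B^{K^2+2}$. Since $\log B^{K^2+2}=O(K^2\log K)$, this proves the theorem.

1. *The function.* Take all nonempty words of length at most $K^2+1$ in the letters $1,\dots,B$. Add new one-letter words $B+1,B+2,\dots$ until there are exactly $N$ words, giving the new letters the data $\Psi_1,W_1$. For a word $v$ of length $|v|$, let $\Psi_v,W_v$ be the data of its last letter, and put
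$$t_v:=\sum_{i\le|v|}v_iq^{-2i},\qquad r_v:=q^{-2|v|-1},\qquad t_\emptyset:=0.$$
For nonempty $u$, as $q\to\infty$,
$$\frac{|t_v-t_u|}{r_u}\to\begin{cases}0&\text{if $u$ is a prefix of $v$ (possibly $u=v$)},\\ \infty&\text{otherwise.}\end{cases} \tag{3.3}$$
Let $G(x):=\sum_v\Psi_v((x-t_v)/r_v)$, and let $f$ be its Hermitian part. By (3.3), no two of the numbers $|x-t_v|/r_v$ can stay away from both $0$ and $\infty$ at the same time. Hence $d_n(f)\le\|f-G\|_\infty\le1+o(1)$.

   It remains to show that $d_n^H(f)\ge K/2$ for large $q$. Suppose instead that, along a sequence $q\to\infty$, there are Hermitian $R$ with $\deg R\le n$ and $\|f-R\|_\infty\le K/2$. These matrices are uniformly bounded on the real axis. Below we pass to subsequences freely.

2. *For each $v$, the matrix $R$ has a pole $\lambda_v$ such that $(\lambda_v-t_v)/r_v\to\zeta_v$ with $\operatorname{Im}\zeta_v>0$.* Choose a unit vector $e$ with $e^*W_ve=2K$. The real rational functions $\xi\mapsto e^*R(t_v+r_v\xi)e$ have bounded degree and are uniformly bounded on the real axis. Normalizing their denominators, we see that they converge outside a finite set to a rational function bounded on the real axis. Its poles are limits of their poles. If the claim failed, this limit would have no poles and would be constant. But by (3.3), for real $\xi\ne0$,
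$$e^*f(t_v+r_v\xi)e\to\text{constant}+\frac{2K}{1+\xi^2},$$
which is not within $K/2$ of a constant.

3. *There are no other poles in the upper half-plane.* For $u\ne v$, either $r_u/r_v$ tends to $0$ or $\infty$, or $r_u=r_v$ and $|t_u-t_v|/r_v\to\infty$. Hence $|\lambda_v-\lambda_u|/|\lambda_v-\bar\lambda_u|\to1$, and in particular the $N$ poles $\lambda_v$ are distinct. Since $\deg R\le2N+1$,
$$R(x)=R(\infty)+\sum_v\Big(\frac{r_vZ_v}{x-\lambda_v}+\frac{r_vZ_v^*}{x-\bar\lambda_v}\Big),\qquad\operatorname{rank}Z_v=1.$$
Apply the maximum principle to $R(x)\prod_u\frac{x-\lambda_u}{x-\bar\lambda_u}$ and evaluate at $\lambda_v$. This shows that the $Z_v$ are bounded, so we may assume that they converge.

   Set $Y_v:=\lim(f-R)(t_v)$, also for $v=\emptyset$. By (3.3), $r_u/(t_v-\lambda_u)$ tends to $-1/\zeta_u$ if $u$ is a prefix of $v$, and to $0$ otherwise. Therefore, for every word $vj$,
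$$Y_{vj}=Y_v+W_j-X-X^*\quad\text{for some $X$ with }\operatorname{rank}X\le1. \tag{3.4}$$

4. *The error grows along a branch.* All the $Y_v$ have norm at most $K/2$. Let $v$ be a word in $1,\dots,B$ with $0\le|v|\le K^2$. Let $\lambda$ be the largest eigenvalue of $Y_v$, with unit eigenvector $y$, so that $Y_v\succeq\lambda I-K(I-yy^*)$. Choose $j\le B$ with $\|yy^*-y_jy_j^*\|\le K^{-2}$. Since $W_j\succeq\frac2KI+K(I-y_jy_j^*)$, we get
$$Y_v+W_j\succeq(\lambda+1/K)I.$$
Testing (3.4) on a unit vector in $\ker X$ gives $\lambda_{\max}(Y_{vj})\ge\lambda+1/K$. Starting from the empty word, $K^2+1$ such steps increase the largest eigenvalue by more than $K$. This is a contradiction. ∎

## 4. Uniform approximation and Hankel singular values

The upper bound requires the following tool.

**Proposition 4.1.** *There is an absolute constant $C_0$ with the following property. Let $Q(s)$ be square and stable, let $\nu:=\sum_j\sigma_j(Q)$, and let $\tau>0$. Then there is a $*$-even rational matrix $J$ with*
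$$\deg J\le\nu/\tau,\qquad\|Q+Q^\sim-J\|_\infty\le C_0\tau.$$
*If $Q^*=Q$, then $J$ can be chosen even, that is, $J(-s)=J(s)$.*

The scalar case follows from results of Pekarskii [8] and Peller [9]. Applying them entry by entry gives a constant that depends on $m$, so we give a direct proof. Its first step is an atomic decomposition in the manner of [3, 9]. The argument on dyadic trees is modelled on scalar nonlinear approximation [4], with the rank taking the place of the number of terms.

Let $h(x):=\max\{0,1-|x|\}$ and $h_{a,b}(x):=h(2^ax-b)$ for $a,b\in\mathbb Z$. We call $a$ the *level*. A function has *mass at most $\mu$* if it can be written as $\sum c_{a,b}h_{a,b}$ with Hermitian coefficients and $\sum\|c_{a,b}\|_1\le\mu$. Its uniform norm is then at most $\mu$.

A continuous real scalar function $g$ whose derivative has finite total variation $V(g')$ has mass at most
$$\sum_b|g(2^{-a}b)|+2^{-a}V(g') \tag{4.1}$$
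for every $a$, and only levels $\ge a$ are needed. To see this, interpolate $g$ linearly on $2^{-a}\mathbb Z$ and refine the grid successively. The correction at level $l>a$ has the coefficients $-2^{-l-1}\int h_{l,b}\,dg'$, with $b$ odd.

**Lemma 4.2.** *Let $f=\sum c_{a,b}h_{a,b}$ be a finite sum with Hermitian coefficients and $\sum\|c_{a,b}\|_1\le\mu$, and let $\tau>0$. There is a finite sum $g=\sum D_{a,b}h_{a,b}$ with Hermitian coefficients such that*
$$\sum\operatorname{rank}D_{a,b}\le4\mu/\tau,\qquad\sum\|D_{a,b}\|_1\le13\mu,\qquad\|f-g\|_\infty\le3\tau.$$

*Proof.* We split the coefficients into positive and negative parts. It then suffices to assume $c_{a,b}\succeq0$ and to obtain $0\preceq f-g\preceq3\tau I$. Let the levels of $f$ lie between $a_0$ and $a_1$. We use the following observation.

(†) If $0\preceq M\preceq T+Z$, with $T\succ0$ and $Z\succeq0$ of rank $r$, then there is $M'$ with $0\preceq M'\preceq M$, $M'\preceq T$ and $\operatorname{rank}(M-M')\le r$.

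Indeed, $T^{-1/2}MT^{-1/2}$ has at most $r$ eigenvalues greater than $1$, and we replace them by zero.

1. *From fine to coarse levels.* Let $\omega=2^{-a}[b,b+1]$ be a dyadic interval of level $a$, with halves $\omega',\omega''$, and put $\Delta_\omega:=c_{a,b}+c_{a,b+1}$. Set $X_\omega:=0$ at level $a_1+1$. For $a=a_1,\dots,a_0$, define
$$Z_\omega:=\Delta_\omega+X_{\omega'}+X_{\omega''},$$
and obtain $X_\omega$ from $Z_\omega$ by replacing its eigenvalues greater than $\tau$ by zero. Let $r_\omega$ be the number of these eigenvalues. The traces telescope, so
$$\tau\sum r_\omega\le\sum\operatorname{tr}(Z_\omega-X_\omega)\le\sum\operatorname{tr}\Delta_\omega\le2\mu. \tag{4.2}$$

2. *From coarse to fine levels.* We construct continuous functions $Y_a$, affine on the intervals of level $a$, such that
$$0\preceq Y_a\preceq3\tau I-X_\omega\quad\text{on every $\omega$ of level $a+1$}. \tag{4.3}$$
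Start with $Y_{a_0-1}:=0$. Given $Y_{a-1}$, put $M:=Y_{a-1}+\sum_bc_{a,b}h_{a,b}$. On an interval $\omega$ of level $a$,
$$0\preceq M\preceq T_\omega+(Z_\omega-X_\omega),\qquad T_\omega:=3\tau I-X_{\omega'}-X_{\omega''}\succ0.$$
At the node $2^{-a}b$, apply (†) to the value of $M$ successively for the two adjacent intervals $\omega$ and $\tilde\omega$. This is legitimate because (†) only decreases the matrix. The total amount removed is a matrix $D_{a,b}\succeq0$ of rank at most $r_\omega+r_{\tilde\omega}$.

   Define $Y_a:=M-\sum_bD_{a,b}h_{a,b}$. Then $0\preceq Y_a\preceq T_\omega$ at both ends of $\omega$, hence on all of $\omega$. This gives (4.3).

3. *Conclusion.* We have $f-g=Y_{a_1}$, and (4.2) gives the bound on the ranks. Finally, $D_{a,b}\preceq3\tau I+c_{a,b}$. Compressing to the range of $D_{a,b}$ gives $\operatorname{tr}D_{a,b}\le3\tau\operatorname{rank}D_{a,b}+\operatorname{tr}c_{a,b}$. These bounds sum to at most $13\mu$. ∎

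*Proof of Proposition 4.1.* Put $f_0(x):=Q(ix)+Q(ix)^*$.

1. *The function $f_0$ has mass at most $240\nu$.* Take a balanced realization $Q=C(sI-A)^{-1}B$. By Plancherel's theorem and (2.1),
$$\int_0^\infty\!\!\int_{\mathbb R}r\,\|C((r+it)I-A)^{-2}\|_F^2\,dt\,dr=\frac\pi2\int_0^\infty\|Ce^{\theta A}\|_F^2\,d\theta=\frac\pi2\nu.$$
The same holds for $((r+it)I-A)^{-2}B$. Since $Q'''=-6C(sI-A)^{-4}B$, the Cauchy–Schwarz inequality gives
$$\iint r\,\|Q'''(r+it)\|_1\,dt\,dr\le3\pi\nu. \tag{4.4}$$
Let $u(t,r):=Q(r+it)+Q(r+it)^*$ and $\varphi_{t,r}(x):=r^2/(r^2+(x-t)^2)$. Integration by parts, followed by Poisson's formula for the harmonic function $\partial_r^3u$, yields
$$f_0(x)=-4\int_0^\infty r^2(\partial_r^3u)(x,2r)\,dr=-\frac4\pi\iint r\,\partial_r^3u(t,r)\,\varphi_{t,r}(x)\,dt\,dr.$$
By (4.4), the trace norm of the coefficient of $\varphi_{t,r}$ has integral at most $24\nu$. By (4.1) with $2^{-a}\le r<2^{1-a}$, each $\varphi_{t,r}$ has mass at most $1+2\pi+3\sqrt3/2<10$. Integrating these expansions proves the claim.

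2. *There is a real rational function $\psi$, bounded on the real axis, such that $h-\psi$ has mass at most $1/104$, using only levels $\ge0$.* Fix $a\ge0$ with $9\cdot2^{-a}\le1/208$. Mollifying $h$ gives a smooth $\tilde h$, supported in $[-2,2]$ and as close to $h$ as we wish, with $V(\tilde h')\le V(h')=4$.

   Approximate $(1+x^2)\tilde h(x)$ in $C^2$, as a periodic function of $2\arctan x$, by a real trigonometric polynomial. Divide the result by $1+x^2$ to obtain $\psi$. Both $\psi-\tilde h$ and its second derivative are then bounded by an arbitrarily small multiple of $1/(1+x^2)$. So we can make both terms of (4.1), for $g=h-\psi$, at most $1/208$. We fix $\psi$ and denote its degree, an absolute constant, by $\delta$.

3. *One reduction.* Let $f$ have mass at most $\mu$. Apply Lemma 4.2 to a finite part of its expansion whose complement has mass at most $\mu/8$. In the resulting sum $g$, replace $h_{a,b}(x)$ by $\psi(2^ax-b)$. The substitution $x\mapsto2^ax-b$ takes each $h_{l,i}$ with $l\ge0$ to $h_{l+a,\,2^lb+i}$. Hence the replacement changes $g$ by a function of mass at most $13\mu/104=\mu/8$.

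   Thus $f$ is the sum of a Hermitian rational matrix of degree at most $4\delta\mu/\tau$, a function of norm at most $3\tau$, and a remainder of mass at most $\mu/4$. The rational term is zero if $4\mu<\tau$.

4. *Iteration.* Start with $f_0$ and $\mu=240\nu$. Apply step 3 to the successive remainders with the tolerances $\tau,\tau/2,\tau/4,\dots$. The remainders tend uniformly to zero, and only finitely many rational terms are nonzero. Their sum has degree at most $8\delta\mu/\tau$ and is within $6\tau$ of $f_0$. In the variable $s$, it is a $*$-even matrix $J$.

   If $Q^*=Q$, then $Q+Q^\sim$ is even, and we replace $J$ by $(J(s)+J(-s))/2$. This at most doubles the degree and does not increase the error. Replacing $\tau$ by $3840\,\delta\tau$ completes the proof. ∎

## 5. Restoring the structure from the stable part

We first explain the idea. Let $G$ have degree $n$ and be within $\varepsilon$ of its Hermitian part $S$. The Hankel singular values of $S$ come in pairs whose products are at most $\varepsilon^2$. To approximate $S$ within $O(\gamma)$, where $\gamma\ge\varepsilon$, we spend two poles on each singular value above $\gamma$, and $\sigma/\gamma$ poles on each smaller singular value $\sigma$. A pair therefore costs at most $2+\varepsilon^2/\gamma^2$ poles. The total excess over $n$ is of order $n\varepsilon^2/\gamma^2$, which accounts for the square root.

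**Lemma 5.1.** *Let $G(s)$ be square, of degree at most $n$, and bounded on the imaginary axis, with $\|G-G^\sim\|_\infty\le2\varepsilon$. Set $S:=(G+G^\sim)/2$. Then $\operatorname{rank}\Gamma_S\le n$ and*
$$\sigma_j(S)\,\sigma_{n+1-j}(S)\le\varepsilon^2,\qquad j=1,\dots,n.$$

*Proof.* The ranks of $\Gamma_G$ and $\Gamma_{G^\sim}$ add up to $\deg G$. Joining their rank factorizations gives
$$\Gamma:=\tfrac12(\Gamma_G+\Gamma_{G^\sim})=XY^*,\qquad\Delta:=\tfrac12(\Gamma_G-\Gamma_{G^\sim})=XDY^*,$$
where $X$ and $Y$ have $n$ columns and $D$ is diagonal with entries $\pm1$. Here $\Gamma=\Gamma_S$ and $\|\Delta\|\le\varepsilon$.

Removing isometric factors, we may assume that $X$ and $Y$ are $n\times n$ matrices. If they are invertible, then $\Gamma=\Delta\Gamma^{-1}\Delta$, and so
$$\sigma_j(\Gamma)\le\|\Delta\|^2\sigma_j(\Gamma^{-1})=\|\Delta\|^2/\sigma_{n+1-j}(\Gamma).$$
The product inequality for general $X,Y$ follows by continuity. ∎

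The next lemma is a suboptimal version of Glover's all-pass construction [6]. We include the proof because we also need its symmetry.

**Lemma 5.2.** *Let $F$ be square and stable. Let $\gamma>0$ differ from all the $\sigma_j(F)$, and let $p$ of them exceed $\gamma$. Then*
$$F+\gamma I=\gamma U+P+Q^\sim,$$
*where $U$ is unitary on the imaginary axis, $P$ and $Q$ are stable, $\deg P\le p$, and $\sigma_j(Q)\le\sigma_{p+j}(F)$ for all $j$. If $F^*=F$, we can also require $P^*=P$ and $Q^*=Q$.*

*Proof.* Take a balanced realization $(A,B,C)$ of order $N$. Define $\Omega:=\Sigma^2-\gamma^2I$ and
$$\hat B:=\Omega^{-1}(\Sigma B+\gamma C^*),\qquad\hat C:=C\Sigma+\gamma B^*,$$
$$\hat A:=-A^*-\hat BB^*=\Omega^{-1}(\gamma^2A^*+\Sigma A\Sigma-\gamma C^*B^*).$$
Set $\hat F:=\hat C(sI-\hat A)^{-1}\hat B$ and
$$A_e:=\begin{bmatrix}A&0\\0&\hat A\end{bmatrix},\quad B_e:=\begin{bmatrix}B\\\hat B\end{bmatrix},\quad C_e:=\begin{bmatrix}C&-\hat C\end{bmatrix},\quad X:=\begin{bmatrix}\Sigma&I\\I&\Sigma\Omega^{-1}\end{bmatrix}.$$
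The matrix $X$ is invertible, and substitution of (2.1) gives
$$A_eX+XA_e^*+B_eB_e^*=0,\qquad C_eX=-\gamma B_e^*. \tag{5.1}$$

1. *The poles of $\hat F$.* Suppose that $w^*\hat A=i\theta w^*$ with $\theta$ real. The $(2,2)$ block of the first equation in (5.1) gives $w^*\hat B=0$. Then $-w^*A^*=i\theta w^*$, and so $w=0$. Thus $\hat A$ has no imaginary eigenvalues.

   The inertia theorem [2] states that, in this situation, $-\hat A$ has the same inertia as any invertible Hermitian $H$ with $\hat AH+H\hat A^*\preceq0$. Taking $H=\Sigma\Omega^{-1}$, we find that $\hat A$ has exactly $p$ eigenvalues in the left half-plane. Hence $\hat F=P+Q^\sim$ with $P,Q$ stable and $\deg P\le p$.

2. *The unitary term.* By (5.1),
$$U:=I+(F-\hat F)/\gamma=I-B_e^*X^{-1}(sI-A_e)^{-1}B_e$$
satisfies $UU^\sim=I$ and $\det U=\det(sI+A_e^*)/\det(sI-A_e)$. In the left half-plane, the number of poles of $U$ minus its number of zeros is therefore $(N+p)-(N-p)=2p$. The zeros of $U$ are the poles of $U^\sim$, so
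$$\operatorname{rank}\Gamma_U-\operatorname{rank}\Gamma_{U^\sim}=2p.$$

3. *The singular values.* Let $T$ be the operator $g\mapsto \mathcal P_-(Ug)$ on $H^2_-$. Then $\Gamma_U^*\Gamma_U=I-T^*T$ and $\Gamma_{U^\sim}^*\Gamma_{U^\sim}=I-TT^*$. So both Hankel operators have the same singular values in $(0,1)$, with the same multiplicities. By step 2, $\Gamma_U$ has $2p$ more singular values equal to $1$. Since $\gamma\Gamma_{U^\sim}=-\Gamma_Q$ and $\gamma\Gamma_U=\Gamma_F-\Gamma_P$,
$$\sigma_j(Q)=\sigma_{j+2p}(F-P)\le\sigma_{j+p}(F).$$

4. *The symmetry.* We have
$$\hat F=(C\Sigma+\gamma B^*)\,(s\Omega-\gamma^2A^*-\Sigma A\Sigma+\gamma C^*B^*)^{-1}(\Sigma B+\gamma C^*).$$
This expression is invariant under unitary similarities commuting with $\Sigma$, so it depends only on $F$ and $\gamma$. Replacing $(A,B,C)$ by $(A^*,C^*,B^*)$, a balanced realization of $F^*$, turns it into $\hat F^*$. Thus $F^*=F$ implies $\hat F^*=\hat F$, and hence $P^*=P$ and $Q^*=Q$. ∎

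We can now prove the upper bound.

**Theorem 5.3.** *There is an absolute constant $C_1$ with the following property. Let $E$ be $S^1$ or an arc, and let $0\le k<n$. Let $G(z)$ be a square rational matrix of degree at most $n$, without poles on $E$, such that $\|G(z)-G(z)^*\|\le2\varepsilon$ on $E$. Then there is a para-Hermitian $R(z)$, without poles on $E$, such that*
$$\deg R\le n+k,\qquad\max_{z\in E}\|G(z)-R(z)\|\le C_1\sqrt{\frac{n}{k+1}}\;\varepsilon.$$
*Consequently, $\kappa_E(m,n,k)\le C\sqrt{n/(k+1)}$ for every $m$, with $C:=C_1+1$.*

*Proof.* We may assume $\varepsilon>0$. Set $K:=\sqrt{n/(k+1)}\ge1$.

1. *The approximant for $E=S^1$.* In the variable $s$, write
$$S:=(G+G^\sim)/2=S_0+F+F^\sim,$$
with $F$ stable and $S_0$ constant and Hermitian. Put $\sigma_j:=\sigma_j(F)=\sigma_j(S)$. Choose $\gamma\in[K\varepsilon,2K\varepsilon]$ different from all the $\sigma_j$. Apply Lemma 5.2 to $F$, and then Proposition 4.1 to $Q$ with $\tau=\gamma$. The matrix
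$$R:=S_0-2\gamma I+P+P^\sim+J$$
is $*$-even, and $S-R=\gamma(U+U^\sim)+(Q+Q^\sim-J)$. Hence
$$\|G-R\|_\infty\le\varepsilon+(2+C_0)\gamma\le(5+2C_0)K\varepsilon.$$

2. *Its degree.* Let $w(\sigma):=2$ if $\sigma>\gamma$, and $w(\sigma):=\sigma/\gamma$ otherwise. Then
$$\deg R\le2p+\sum_{j>p}\sigma_j/\gamma=\sum_{j=1}^nw(\sigma_j).$$
If neither $\sigma_j$ nor $\sigma_{n+1-j}$ exceeds $\gamma$, then $w(\sigma_j)+w(\sigma_{n+1-j})\le2$. If one of them does, the other is at most $\varepsilon^2/\gamma\le\gamma$ by Lemma 5.1, and the sum is at most $2+K^{-2}$. Summing over $j$ gives
$$\deg R\le n\Big(1+\frac1{2K^2}\Big)=n+\frac{k+1}2<n+k+1. \tag{5.2}$$

3. *Arcs.* Take the arc to be $0\le x\le\infty$. The matrix $G(-s^2)$ is even, has degree at most $2n$, and is bounded on the imaginary axis. Apply steps 1 and 2 to it, with $2n$ in place of $n$ and the same $K$.

   Now $S$ is both even and $*$-even, so $S^*=S$ and $F^*=F$. Hence $P^*=P$ and $Q^*=Q$, and we can choose $J$ even. The resulting matrix is even, so it equals $R_1(-s^2)$ for a Hermitian rational $R_1(x)$ without poles on $[0,\infty]$. The error bound is unchanged. The first inequality in (5.2) becomes $2\deg R_1\le2n(1+1/(2K^2))$, and so $\deg R_1\le n+k$.

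Finally, if $G$ is within $\varepsilon$ of a Hermitian function $f$ on $E$, then $\|G(z)-G(z)^*\|\le2\varepsilon$ there. The bound for $\kappa_E$ follows from the triangle inequality. ∎

Proposition 2.1 translates Theorems 3.4 and 5.3 into a statement about pencils.

**Corollary 5.4.** *Let $f$ be a continuous Hermitian $m\times m$ matrix function on $S^1$ that is within $\varepsilon$ of a rational matrix of degree at most $n$, and let $0\le k<n$. There is a strongly minimal $*$-palindromic linear system matrix of size at most $m+n+k$ whose transfer function is $(1+z)R(z)$, where*
$$\max_{z\in S^1}\|f(z)-R(z)\|\le C\sqrt{n/(k+1)}\,\varepsilon.$$
*If $m\ge n/(k+1)\ge2$, this bound is optimal in the worst case up to an absolute constant, even if nonminimal system matrices are allowed.*

**Remark 5.5.** Mirroring alone does not achieve Theorem 5.3. Write $G=G_0+F_1+F_2^\sim$ with $F_1,F_2$ stable and, say, $\deg F_1\le\deg F_2$. The mirrored matrix $(G_0+G_0^*)/2+F_1+F_1^\sim$ has degree at most $n$. The inequality $\|F\|_\infty\le2\sum_j\sigma_j(F)$ for stable $F$ [6], applied to $F_1-F_2$, bounds its error by $O(n\varepsilon)$.

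This order is attained already by scalars. Take $G_0=0$, $F_1=\sum_{j=1}^Nq^j/(s+q^j)$ and $F_2=2F_1$. Then $n=2N$ and $\varepsilon\to1/2$ as $q\to\infty$, while mirroring either part gives the error $N$ at $s=0$.

## 6. Conclusions and future work

Replacing an approximant of degree $n$ by a para-Hermitian one of degree $n+k$, with $0\le k<n$, costs at most a factor of order $\sqrt{n/(k+1)}$ in uniform accuracy. In particular, any fixed percentage of additional poles makes the loss independent of both the degree and the matrix size. The order is exact on arcs for all $m\ge2$, and on the circle for $m\ge n/(k+1)\ge2$. By Möbius transformations and multiplication by $i$, the results also hold for the Hermitian, $*$-even and skew structures considered in [5].

We have not determined the order on the whole circle for fixed $m\ge2$. For $k=0$ it lies between $\sqrt{\log n/\log\log n}$ and $\sqrt n$. Moreover, the constant $C$ given by our proof is large, and a practical algorithm with a moderate constant remains to be found.
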